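# When Bias Estimation Beats Undersmoothing: Coverage Accuracy of Bootstrap Confidence Intervals for a Probability Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall (1992) compared explicit bias estimation with undersmoothing in percentile-*t* intervals for a density, and found undersmoothing the more accurate. We ask what happens if the bandwidths may depend on the height of the density, but not on its derivatives. For densities with four bounded derivatives, and under explicit conditions on the kernels, we find the optimal exponent of worst-case coverage error for both methods in every dimension. The outcome is governed by the signs of two kernel constants. On the line, with Gaussian or Epanechnikov kernels, the explicitly corrected interval attains error $O(n^{-2+\epsilon})$ with one level of resampling, at the price of greater width. Undersmoothing with a fourth-order kernel cannot improve on the exponent $4/5$, provided one of the two constants is nonzero for that kernel. For two-sided intervals this remains true when the bandwidth is chosen from an independent sample. With Gaussian kernels, explicit correction beats such undersmoothing in dimensions $d\le 6$ and loses to it in dimensions $d\ge 7$.

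## 1. Introduction

Resampling does not reproduce the bias of a kernel density estimator, so a bootstrap interval for $f(x)$ needs separate protection against it. One may subtract an estimate of the bias, computed with a larger pilot bandwidth, or one may undersmooth. Hall [8] compared these methods for percentile-*t* intervals, allowing each the same number of derivatives. With four derivatives he obtained two-sided coverage errors of sizes $n^{-12/17}$ and $n^{-4/5}$, respectively, and so preferred undersmoothing. He noted that these orders can sometimes be improved by bandwidths depending on $f^{(4)}(x)$, which would be hard to implement.

An intermediate possibility seems not to have been examined. The height $\theta=f(x)$ is the quantity under test, and so a bandwidth may depend on it at no cost. Which method is more accurate when the bandwidths may depend on $\theta$, but must serve for all values of the derivatives?

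To describe the answer, let $h$ be the main bandwidth and $h_1$ the pilot bandwidth. Apart from terms due to bias, Hall's two-sided coverage error is approximately

$$2z\phi(z)\left\{\frac{(2z^2+1)\Lambda}{6\theta nh}-\Omega\Big(\frac h{h_1}\Big)^3\right\},$$

where $z$ is the normal critical point and $\Lambda,\Omega$ depend only on the kernels. The second term is the penalty for estimating bias. For the usual kernels both constants are positive, so the penalty works against the overcoverage of the percentile-*t* method. Neither term involves a derivative of $f$. We show that they can be balanced to every order, and we determine the size of what remains.

Take, for example, the Epanechnikov and triweight kernels used in Hall's simulations, each scaled to $[-1,1]$. At the 95% level the leading terms balance when $h_1\approx1.33\,h(nh\theta)^{1/3}$. This rule, with $h=n^{-5/14}$, already gives coverage error $O(n^{-1})$. After a refinement of $h_1$, the bandwidth $h=n^{-a}$ gives a worst-case error of exact order

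$$n^{-\min\{(14a-2)/3,\;3a,\;1+a\}},\qquad 5/17\le a<1. \tag{1.1}$$

The undersmoothed interval has no second term to set against the first. If its kernel has $\Lambda\ne0$, its exponent cannot exceed $4/5$.

In $d$ dimensions the sign of $\Lambda$ may change. For the spherical Epanechnikov kernel it does not, and explicit correction is the more accurate method for every $d$. For Gaussian kernels it is the more accurate method precisely when $d\le6$.

Three limitations should be noted. First, the gain in accuracy requires a smaller $h$, and hence a wider interval, than optimal undersmoothing uses. Second, we compare Hall's two constructions at their nominal level, with four derivatives, so our lower bounds do not apply to intervals whose level has been recalibrated. Third, the results are asymptotic, and we report no simulations.

Section 2 defines the intervals, Section 3 states the results, Section 4 checks the conditions for standard kernels, and Section 5 contains the proofs.

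Neumann [12] reached Hall's conclusion for regression, and Chen [4] obtained the bootstrap's order of accuracy by empirical likelihood. Calonico, Cattaneo and Farrell [2] changed the Studentization to allow for the variability of the bias estimate. When both methods use four derivatives, their interval ties with undersmoothing at $n^{-4/5}$. Here the Studentization is left alone and the ordering is strictly reversed. Ho and Lee [10] added bootstrap iteration and a round of smoothed resampling. Under suitable smoothness conditions they obtained errors arbitrarily close to third order, that is, to $n^{-3/2}$. The order in (1.1) is smaller than this when $a>1/2$.

Using a bandwidth to cancel a term in a coverage expansion is an established idea; see [8] and Polansky and Schucany [13]. Our refinement of $h_1$ is a form of calibration in the sense of Loh [11]. The worst-case criterion follows Hall and Jing [9] and Calonico, Cattaneo and Farrell [3].

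## 2. The intervals and their bandwidths

**2.1. Summary.** Section 2.2 gives the $d$-variate form of Hall's intervals. Section 2.3 defines the class of densities, the permitted bandwidths and the measure of accuracy.

**2.2. Estimators and intervals.** Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $\mathbb R^d$. Take $x=0$ and put $N=nh^d$. Define

$$\hat f=\frac1N\sum_i K(X_i/h),\qquad \hat\sigma^2=\frac1N\Big\{\frac1N\sum_iK(X_i/h)^2-h^d\hat f^2\Big\}.$$

Call a function *regular* if it is even and Lipschitz, and if it and its almost everywhere defined gradient are $O(|y|^{-A})$ at infinity for every $A$. We always assume that $K$ is regular and that $\int K=1$.

For *explicit correction* we assume that $K\ge0$ and $\int yy^{T}K=2\kappa I$. The pilot kernel $L$ is a regular $C^2$ probability density whose Laplacian $\ell=\Delta L$ is regular and is $C^2$ near the origin. The bias estimator is

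$$\hat b=\hat b(h_1)=\frac{\kappa h^2}{nh_1^{d+2}}\sum_i\ell(X_i/h_1).$$

For *undersmoothing* we put $\hat b=0$ and take $K$ to be of fourth order: $\int yy^TK=0$ and $\int y_1^4K\ne0$.

Let $\hat u_\alpha$ be the $\alpha$-quantile of $S^*=(\hat f^*-\hat f)/\hat\sigma^*$ under ordinary resampling. Any convention may be used when a variance estimate vanishes. For fixed $\alpha\in(1/2,1)$, the one-sided and two-sided intervals are

$$(\hat f-\hat\sigma\hat u_\alpha-\hat b,\ \infty),\qquad(\hat f-\hat\sigma\hat u_{(1+\alpha)/2}-\hat b,\ \hat f-\hat\sigma\hat u_{(1-\alpha)/2}-\hat b). \tag{2.1}$$

In the first case put $\iota=1$ and $z=\Phi^{-1}(\alpha)$. In the second put $\iota=2$ and $z=\Phi^{-1}\{(1+\alpha)/2\}$.

**2.3. Bandwidths which depend on the height.** Fix a nondegenerate compact interval $\Theta\subset(0,\infty)$ and constants $C_0,\delta>0$. For $\theta\in\Theta$, let $\mathcal F_\theta$ be the class of densities with $f(0)=\theta$ whose partial derivatives of orders one to four are continuous and bounded by $C_0$ on the ball $|u|\le\delta$. We take $\delta$ so small that $\theta/2\le f\le2\theta$ on this ball, and that its volume is less than $1/(2\max\Theta)$. The class contains the *flat* density $f_\theta$, which is uniform on the centred ball of volume $1/\theta$.

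Write $\rho=h/h_1$. Much as in [8], we call the bandwidths *admissible* if, for a fixed $\xi>0$ and all large $n$,

$$N\ge n^{\xi},\qquad h_1\le n^{-\xi},\qquad \rho\le n^{-\xi}.$$

For undersmoothing the requirements are $N\ge n^\xi$ and $h\le n^{-\xi}$. For $f\in\mathcal F_\theta$, define the coverage error and its worst case by

$$\mathcal C(f)=P_f\{\theta\text{ lies in the interval}\}-\alpha,\qquad \mathcal E(\theta)=\sup_{f\in\mathcal F_\theta}|\mathcal C(f)|.$$

A *rule* assigns nonrandom admissible bandwidths to each pair $(n,\theta)$. Every rule can be implemented: retain $t\in\Theta$ if it lies in the interval computed with the bandwidths assigned to $t$. The resulting confidence set has coverage error exactly $\mathcal C(f)$. Section 3.4 gives a version which is an interval.

## 3. Main results

**3.1. Summary.** Section 3.2 splits the coverage error into its value at the flat density and a remainder, and finds the size of each. Section 3.3 deduces the optimal exponents, and Section 3.4 constructs intervals which achieve them for explicit correction. Section 3.5 treats undersmoothing with an estimated bandwidth, and Section 3.6 discusses width.

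**3.2. Main theorem.** Put $\lambda_j=\int K^j$ and $\mu_j=\int|y|^2K^j$, and define

$$\Lambda=\frac{3\lambda_3^2}{2\lambda_2^3}-\frac{\lambda_4}{\lambda_2^2},\qquad \Omega=-\frac{\kappa\,\ell(0)}{\lambda_2},$$

$$\Lambda'=\frac{3\lambda_3^2}{2\lambda_2^3}\Big(\frac{2\mu_3}{\lambda_3}-\frac{3\mu_2}{\lambda_2}\Big)-\frac{\lambda_4}{\lambda_2^2}\Big(\frac{\mu_4}{\lambda_4}-\frac{2\mu_2}{\lambda_2}\Big).$$

Thus $\Lambda'$ is the derivative of $\Lambda$ at $t=0$ when each $\lambda_j$ is replaced by $\lambda_j+t\mu_j$. The following condition is used only to show that our upper bounds are sharp:

$$\Omega>0,\qquad \Lambda'<0,\qquad \mu_2\le\lambda_2\mu_1. \tag{3.1}$$

The effect of the residual bias is measured by

$$B=N^{1/2}h^2h_1^2\quad(\iota=1),\qquad B=Nh^4h_1^4+h^2h_1^2\quad(\iota=2).$$

**THEOREM 1.** *Under the conditions of Section 2, the following hold as $n\to\infty$, uniformly in $\theta\in\Theta$ and in admissible bandwidths.*

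(a) *For explicit correction,*

$$\mathcal C(f_\theta)=\iota z\phi(z)\Big\{\frac{(2z^2+1)\Lambda}{6\theta N}-\Omega\rho^{d+2}\Big\}+o(N^{-1}+\rho^{d+2}), \tag{3.2}$$

$$\min(1,B)\lesssim\sup_{f\in\mathcal F_\theta}|\mathcal C(f)-\mathcal C(f_\theta)|\lesssim\min\big\{1,\ B+h^2(N^{-1}+\rho^{d+2}+h^d)\big\}. \tag{3.3}$$

*If (3.1) holds, the right-hand side of (3.3) is the exact order of the supremum.*

(b) *For undersmoothing, (3.2) holds with $\rho=0$. If $\Lambda\neq0$, then*

$$\mathcal E(\theta)\asymp\min\{1,\ N^{-1}+(Nh^8)^{\iota/2}\}.$$

Formula (3.2) is the $d$-variate version of Hall's expansion at a flat density. The new information is in (3.3). His remainder $o(N^{-1}+\rho^{d+2})$ consists of a part which depends on $f$ only through $\theta$, and a part controlled by (3.3). The pilot bandwidth can be used to remove the first part.

**3.3. Optimal exponents.** The *optimal exponent* of a method is the supremum of those $e$ for which some rule gives $\sup_\theta\mathcal E(\theta)=O(n^{-e})$.

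**THEOREM 2.** *Under the conditions of Section 2, the optimal exponents are as follows.*

| Method | Conditions | Two-sided | One-sided |
|---|---|---|---|
| Undersmoothing | $\Lambda\ne0$ | $\dfrac4{d+4}$ | $\dfrac8{3d+8}$ |
| Explicit correction | $\Lambda\Omega<0$ | $\dfrac{4(d+2)}{d^2+8d+8}$ | $\dfrac{8(d+2)}{3d^2+18d+16}$ |
| Explicit correction, $d=1$ | $\Lambda>0$ and (3.1) | $2$ | $2$ |
| Explicit correction, $d\ge2$ | $\Lambda>0$ and (3.1) | $\dfrac{4(d+3)}{d^2+6d+4}$ | $\dfrac{10d+28}{3d^2+14d+8}$ |

*If only $\Lambda>0$ and $\Omega>0$ are assumed, the optimal exponent is at least that in the last two rows. If $\Lambda\Omega\ne0$ and the bandwidths may not depend on $\theta$, it is that in the second row.*

For each $d$, the second row is strictly smaller than the first, and the relevant one of the last two rows is strictly larger. When $d=1$, the first two rows are Hall's exponents.

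**3.4. Intervals with a data-driven pilot bandwidth.** Suppose that $\Lambda>0$ and $\Omega>0$. The main term of (3.2) vanishes at

$$\bar h_1(\theta)=h\left\{\frac{6\Omega\,\theta N}{(2z^2+1)\Lambda}\right\}^{1/(d+2)}. \tag{3.4}$$

To refine this choice, consider the rational $s\in[1/2,2]$ for which the pilot bandwidth $s\bar h_1(\theta)$ gives $\mathcal C(f_\theta)\ge0$. Let $s^*$ be their infimum, with $s^*=2$ if there are none, and put $h_1^*(\theta)=s^*\bar h_1(\theta)$. This function involves only uniform distributions, and can be tabulated before the data are seen. Extend both functions outside $\Theta$ by their values at the nearest point of $\Theta$.

For each uncorrected endpoint $U=\hat f-\hat\sigma\hat u$ in (2.1), compute

$$t_0=\hat f,\qquad t_{j+1}=U-\hat b\{h_1^*(t_j)\}, \tag{3.5}$$

and use $t_{\lceil\log n\rceil}$ as the corrected endpoint. It is an endpoint of Hall's form, with a pilot bandwidth chosen from the data. The recursion needs no further resampling.

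**THEOREM 3.** *Assume the conditions of Section 2 for explicit correction, with $\Lambda>0$ and $\Omega>0$. Let $h=n^{-a}$, where $1/(2d+2)<a<1/d$. Uniformly in $\theta\in\Theta$ and $f\in\mathcal F_\theta$, the interval defined by (3.5) has coverage error*

$$O(B+h^2N^{-1}+h^{d+2}), \tag{3.6}$$

*where $B$ is evaluated at $h_1=hN^{1/(d+2)}$. If (3.1) holds and $B\to0$, this is the exact order of the worst-case error. The width of the two-sided interval is asymptotic in probability to $2z(\lambda_2\theta/N)^{1/2}$.*

*If $\bar h_1$ replaces $h_1^*$, the two-sided upper bound holds with the additional term $O(n^{-1}+N^{-(d+4)/(d+2)})$.*

For $d=1$ and $\iota=2$, (3.6) gives (1.1). The last assertion shows that the closed-form rule (3.4) then has error $O(n^{-1})$ for $5/14\le a\le2/5$.

**3.5. Undersmoothing with an estimated bandwidth.** Hall observed that the leading error of the undersmoothed interval can sometimes be made to vanish by a bandwidth depending on $f^{(4)}$. Estimating that bandwidth from separate data does not improve the worst-case exponent.

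**THEOREM 4.** *Consider the two-sided undersmoothed interval, with $\Lambda\ne0$. Let its bandwidth be any measurable function, with admissible values, of $\theta$ and of an independent sample of size $n$ from $f$. Then $n^e\mathcal E(\theta)\to\infty$ for every $\theta\in\Theta$ and every $e>4/(d+4)$.*

**3.6. Width.** For both methods the width is of order $N^{-1/2}$. Let $h=n^{-a}$ and $a_0=(d+4)/(d^2+8d+8)$, so that $a_0=5/17$ when $d=1$. For $a>a_0$ the two-sided bound (3.6) is $o(N^{-1})$, whereas undersmoothing with $\Lambda\ne0$ has error at least of order $N^{-1}$. In this range, therefore, explicit correction is more accurate at the same order of width. Since $a_0>1/(d+4)$, all these intervals are wider than the optimally undersmoothed one. The criteria of accuracy and width, which agree in [8], now favour different methods.

## 4. Examples

The constant $\Lambda$ is positive if and only if $\lambda_2\lambda_4/\lambda_3^2<3/2$. The constant $\Omega$ is positive whenever $\Delta L(0)<0$, as it is for the Gaussian kernel and for the triweight kernel $L\propto(1-|u|^2)_+^3$. We take $L$ to be either of these.

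*Gaussian kernel.* Here $\lambda_2\lambda_4/\lambda_3^2=(9/8)^{d/2}$, which is $1.42\ldots$ for $d=6$ and $1.51\ldots$ for $d=7$. Also $\mu_j/\lambda_j=d/j$, whence

$$\Lambda'=-\frac d4\Big(3\Lambda+\frac{\lambda_3^2}{2\lambda_2^3}\Big).$$

So $\Lambda>0$ and (3.1) holds when $d\le6$, while $\Lambda\Omega<0$ when $d\ge7$.

*Epanechnikov kernel.* For $K\propto(1-|y|^2)_+$, beta integrals give

$$\frac{\lambda_2\lambda_4}{\lambda_3^2}=\frac{4(d+6)}{3(d+8)},\qquad\frac{\mu_j}{\lambda_j}=\frac d{d+2j+2},$$

$$\Lambda'=-\frac{\lambda_3^2}{\lambda_2^3}\,\frac d{d+8}\Big\{\frac16+\frac9{d+6}-\frac{16}{3(d+10)}\Big\}.$$

So $\Lambda>0$ and (3.1) holds for every $d$. For $d=1$ with the triweight pilot, $\Lambda=125/392$ and $\Omega=35/32$, which give the constant $1.33$ in Section 1.

*Log-concave kernels.* If $K$ is log-concave on $\mathbb R^d$, then $j\mapsto j^d\int K^j$ is log-concave on $(0,\infty)$ [5]. Hence $\lambda_2\lambda_4/\lambda_3^2\le(9/8)^d$, and $\Lambda>0$ for all such kernels when $d\le3$.

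*A fourth-order kernel.* The kernel $\frac{15}{32}(3-10y^2+7y^4)$ on $[-1,1]$, used for undersmoothing in [8], has $\lambda_2\lambda_4/\lambda_3^2\approx1.08$. Thus $\Lambda\ne0$, and our lower bounds apply to it.

## 5. Proofs

The proofs are arranged in nine steps. The last two justify the approximation stated in the first.

Put $p=h^d$, $\nu=N^{-1/2}$ and $\varepsilon=\rho^{d+2}$, with $\varepsilon=0$ for undersmoothing. All bounds are uniform in $\theta$, $f$ and admissible bandwidths. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. Since the kernels are regular, the region $|u|>\delta$ contributes negligibly to every moment below.

**STEP (i): A smooth approximation to coverage.** Put $Y=K(X/h)$ and $Z=-\kappa\varepsilon\ell(X/h_1)$, with $Z=0$ for undersmoothing. Then $\hat f-\hat b=N^{-1}\sum(Y_i+Z_i)$. Define

$$m_{jl}=p^{-1}E(Y^jZ^l),\quad m_j=m_{j0},\quad k_j=p^{-1}\operatorname{cum}_j(Y),\quad\eta=N^{1/2}\{E(\hat f-\hat b)-\theta\}.$$

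For an integer $M$, let $\mathbf m=(m_1,\dots,m_M)$. Let $\mathbf c$ list the joint cumulants of $(Z,Y,\dots,Y^M)$, of orders $2$ to $M$, in which $Z$ appears, each divided by $p$. The quantity

$$D=p^{-1}\{\operatorname{var}(Y+Z)-\operatorname{var}Y\}=2m_{11}+m_{02}-p(2m_1m_{01}+m_{01}^2) \tag{5.1}$$

is linear in $\mathbf c$. Put $\Lambda_*=\frac32k_3^2k_2^{-3}-k_4k_2^{-2}$.

**PROPOSITION.** *Given $A$, there exist $M$ and a function $\Psi(\nu,z,\eta)=\Psi(\nu,z,\eta;p,\mathbf m,\mathbf c)$, not otherwise depending on $n$ or $f$, such that for each fixed real $z$, uniformly in $v\in\mathbb R$,*

$$P\{N^{1/2}(\hat f-\hat b-\theta-\hat\sigma\hat u_{\Phi(z)})\le v\}=\Psi(\nu,z,\eta-v)+O(n^{-A}).$$

*Every derivative of $\Psi$ is bounded, uniformly in $\eta\in\mathbb R$, when the other arguments are bounded and $k_2$ and $k_2+D$ are bounded away from zero. Moreover,*

$$\Psi(0,z,\eta)=\Phi\Big\{\frac{zk_2^{1/2}-\eta}{(k_2+D)^{1/2}}\Big\},\qquad\Psi(-\nu,-z,-\eta)=1-\Psi(\nu,z,\eta). \tag{5.2}$$

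*At $\mathbf c=0$ and $\eta=0$,*

$$\Psi=\Phi(z)+\tfrac16\nu^2\Lambda_*z(2z^2+1)\phi(z)+O(\nu^3),\qquad \partial_\nu\partial_\eta\Psi\big|_{\nu=0}=-\tfrac16k_3k_2^{-2}z\phi(z). \tag{5.3}$$

We always take $A$ so large that $n^{-A}$ is of smaller order than the terms under discussion.

**STEP (ii): Taylor expansion.** Put $G=\Psi(\nu,z,\eta)$ if $\iota=1$, and $G=\Psi(\nu,z,\eta)-\Psi(\nu,-z,\eta)$ if $\iota=2$. Then $\mathcal C(f)=G-\alpha+O(n^{-A})$. By (5.2), $G$ is an even function of the pair $(\nu,\eta)$ when $\iota=2$.

Let $G_0$ be the value of $G$ with $\eta$ set to zero. By (5.2), (5.3) and Taylor's theorem,

$$G_0-\alpha=\iota z\phi(z)\Big\{\frac{2z^2+1}6\nu^2\Lambda_*-\frac D{2k_2}\Big\}+R. \tag{5.4}$$

Here $R$ is a sum of smooth multiples of $\nu^3$, $\nu c_i$ and $c_ic_j$, the $c_i$ being the entries of $\mathbf c$. When $\iota=2$, the first two may be replaced by $\nu^4$ and $\nu^2c_i$. In particular,

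$$|R|+|\partial_{\mathbf m}R|=O(\nu^3+\nu|\mathbf c|+|\mathbf c|^2),\qquad|\partial_{\mathbf c}R|=O(\nu+|\mathbf c|). \tag{5.5}$$

Similarly, for bounded $\eta$ and with $\zeta=|\eta|+\nu+|\mathbf c|$,

$$G-G_0=\begin{cases}-\phi(z)k_2^{-1/2}\eta+O(|\eta|\zeta),&\iota=1,\\[2pt]-z\phi(z)\big(k_2^{-1}\eta^2+\frac13k_3k_2^{-2}\nu\eta\big)+O\{(\eta^2+\nu|\eta|)\zeta\},&\iota=2.\end{cases} \tag{5.6}$$

**STEP (iii): Formula (3.2) and the upper bounds in Theorem 1.** We have

$$m_{jl}=(-\kappa\varepsilon)^l\int K(y)^j\ell(\rho y)^lf(hy)\,dy. \tag{5.7}$$

Each entry of $\mathbf c$ is a moment $m_{jl}$ with $l\ge1$ and $j+l\ge2$, plus $p$ times a polynomial in $p$ and the moments. Every term of that polynomial contains a moment involving $Z$.

For $f=f_\theta$, the quantities $\eta$ and $m_{01}$ are negligible, and $k_j=\theta\lambda_j+O(p)$. Also $m_{jl}=O(\varepsilon^l)$ for $j\ge1$, and $m_{0l}=O(\rho^2\varepsilon^{l-1})$. Since $\ell(u)=\ell(0)+O(|u|^2)$,

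$$\mathbf c=O(\varepsilon),\qquad D=2\theta\lambda_2\Omega\varepsilon+O(\rho^2\varepsilon),\qquad\Lambda_*=\Lambda/\theta+O(p).$$

Substituting in (5.4) proves (3.2). When $\iota=2$ and $\varepsilon\asymp N^{-1}$, the same substitution shows that the remainder in (3.2) is

$$O(pN^{-1}+\rho^2N^{-1}+N^{-2})=O(n^{-1}+N^{-(d+4)/(d+2)}). \tag{5.8}$$

Now suppose that the even part of $f-\theta$ is bounded in absolute value by $|\tau||u|^{2i}$ on the ball $|u|\le\delta$, where $i=1$ or $2$ and $\tau$ is bounded. The kernels are even, so only this part matters in (5.7). On passing from $f_\theta$ to $f$, the moment $m_{jl}$ changes by $O(|\tau|h^{2i}\varepsilon^l)$ if $j\ge1$, and $m_{0l}$ changes by $O(|\tau|h^2h_1^{2i-2}\varepsilon^{l-1})$. Hence $\mathbf m$ changes by $O(|\tau|h^{2i})$, and $\mathbf c$ by $O\{|\tau|h^2h_1^{2i-2}(\varepsilon+p)\}$. Since $h^2p\le\varepsilon$, we still have $\mathbf c=O(\varepsilon)$. By (5.4) and (5.5), up to a negligible term,

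$$G_0(f)-G_0(f_\theta)=O\{|\tau|h^2h_1^{2i-2}(\nu^2+\varepsilon+p)\}. \tag{5.9}$$

For undersmoothing $\mathbf c=0$, and the bound is $O(|\tau|h^{2i}\nu^2)$.

Every $f\in\mathcal F_\theta$ satisfies the hypothesis with $i=1$. Next expand $f$ to third order and use $\int\ell P=\int L\,\Delta P$ for polynomials $P$. This gives

$$E\hat f=\theta+\kappa h^2\Delta f(0)+O(h^4),\qquad E\hat b=\kappa h^2\Delta f(0)+O(h^2h_1^2).$$

Thus $\eta=O(N^{1/2}h^2h_1^2)$, and likewise $\eta=O(N^{1/2}h^4)$ for undersmoothing. The upper bounds are trivial if these orders exceed 1. Otherwise they follow from (5.6) and (5.9).

**STEP (iv): The lower bounds in Theorem 1.** Take $f(u)=\theta+\tau u_1^4$ for $|u|\le\delta$. For small $|\tau|$ this extends to a member of $\mathcal F_\theta$. For explicit correction, up to a negligible term,

$$\eta=\tau N^{1/2}\Big\{h^4\int y_1^4K-12\kappa h^2h_1^2\int u_1^2L\Big\}.$$

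Choose $\tau<0$ so that $\eta\asymp\min(1,N^{1/2}h^2h_1^2)$ and $\eta$ is below a small fixed constant. By (5.9) with $i=2$, the change in $G_0$ is $o(\nu\eta)$. Since $K\ge0$, $k_3$ is positive and bounded away from zero. So (5.6) gives $\mathcal C(f_\theta)-\mathcal C(f)\gtrsim\min(1,B)$.

For undersmoothing, the same construction gives

$$|\mathcal C(f)-\mathcal C(f_\theta)|\ge c\min\{1,(Nh^8)^{\iota/2}\}-C\nu^2.$$

When $\Lambda\ne0$ we also have $|\mathcal C(f_\theta)|\asymp\nu^2$, and part (b) follows.

To prove exactness under (3.1), take $f(u)=\theta+\tau|u|^2$ for $|u|\le\delta$, with $\tau>0$ small and fixed. Put $t=\tau h^2/\theta$. The bias correction is exact for quadratics, so $\eta$ is negligible. Up to negligible terms, $m_j=\theta(\lambda_j+t\mu_j)$ and $m_{01}=-\theta t\mu_1$. Therefore $\Lambda_*$ changes by $t\Lambda'/\theta+o(t)$. By (5.1) and (5.7), $D$ changes by

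$$\theta t\Big\{\varepsilon\Big(2\lambda_2\Omega\mu_1+\kappa^2\int|u|^2\ell^2\Big)+2p\theta\mu_1\Big\}+o\{t(\varepsilon+p)\}.$$

By (5.4) and (5.5), $\mathcal C(f)-\mathcal C(f_\theta)$ equals $\iota z\phi(z)t$ times

$$\frac{(2z^2+1)\Lambda'}{6\theta}\nu^2-\Big\{\Omega\Big(\mu_1-\frac{\mu_2}{\lambda_2}\Big)+\frac{\kappa^2}{2\lambda_2}\int|u|^2\ell^2\Big\}\varepsilon-\frac{\theta\mu_1}{\lambda_2}p+o(\nu^2+\varepsilon+p).$$

Under (3.1) all three coefficients are strictly negative. This completes the proof of Theorem 1.

**STEP (v): Proof of Theorem 3.** All pilot bandwidths in this step have $\varepsilon\asymp N^{-1}$. They are admissible because $1/(2d+2)<a<1/d$.

Let $\bar G(\theta,\rho)$ be $G_0$ computed from (5.7) with $f\equiv\theta$. It is continuous, and $\mathcal C(f_\theta)=\bar G-\alpha+O(n^{-A})$. By (3.2), for large $n$, $\mathcal C(f_\theta)$ is negative when $h_1/\bar h_1\in[1/2,3/4]$ and positive when $h_1/\bar h_1=2$. Hence there are bandwidths arbitrarily near $h_1^*$ with $\mathcal C(f_\theta)<0$, and others with $\mathcal C(f_\theta)\ge0$. By continuity of $\bar G$,

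$$\bar G-\alpha=O(n^{-A})\quad\text{and}\quad\mathcal C(f_\theta)=O(n^{-A})\qquad\text{at }h_1=h_1^*(\theta). \tag{5.10}$$

For the rules $h_1^*(\theta)$ and $\bar h_1(\theta)$, the claims about coverage now follow from (3.3), (5.8) and (5.10). It remains to pass to the recursion (3.5).

Differentiating (5.7) with $f\equiv\theta$ shows that, almost everywhere, $\partial_\theta\mathbf c$ and $\rho\,\partial_\rho\mathbf c$ are $O(\varepsilon)$, and that $\rho\,\partial_\rho D\sim2(d+2)\theta\lambda_2\Omega\varepsilon$. By (5.4) and (5.5), $\partial_\theta\bar G=O(\nu^2)$ and $-\rho\,\partial_\rho\bar G\asymp\nu^2$. Since $A$ is arbitrary in (5.10), it follows that

$$|\log h_1^*(t)-\log h_1^*(t')|\le C|t-t'|+O(n^{-A}).$$

The same bound clearly holds for $\bar h_1$.

Put $h_0=hN^{1/(d+2)}$. For $h_1\asymp h_0$, both $|\hat b|$ and the Lipschitz constant of $\hat b$ as a function of $\log h_1$ are at most

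$$C(h/h_0)^2\,\frac1{nh_0^d}\sum_i(1+|X_i|/h_0)^{-d-1}.$$

By Bernstein's inequality this is $O(N^{-2/(d+2)})$, outside an event of negligible probability. Outside that event, the function $g(t)=\hat b\{h_1^*(t)\}$ is bounded and satisfies

$$|g(t)-g(t')|\le CN^{-2/(d+2)}|t-t'|+O(n^{-A})\qquad\text{for all }t,t'. \tag{5.11}$$

By Step (ix), $U-\hat f$ is also bounded, except with negligible probability. The contraction factor in (5.11) is a negative power of $n$, so the final iterate $\hat t$ satisfies $\hat t+g(\hat t)=U+O(n^{-A})$. Applying (5.11) again gives

$$\theta+g(\theta)-U=(\theta-\hat t)\{1+o(1)\}+O(n^{-A}).$$

Therefore $\theta-\hat t$ and $\theta+g(\theta)-U$ have the same sign unless the latter is $O(n^{-A})$. By the Proposition, this exception has probability $O(n^{1/2-A})$. So the recursion alters coverage negligibly.

Finally, (5.11) shows that the width is $\hat\sigma(\hat u_{(1+\alpha)/2}-\hat u_{(1-\alpha)/2})\{1+o_p(1)\}$. By Step (ix), this is asymptotic to $2z(\lambda_2\theta/N)^{1/2}$.

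**STEP (vi): Proof of Theorem 2.** The first row follows from Theorem 1(b) by equating $N^{-1}$ and $(Nh^8)^{\iota/2}$.

If $\Lambda\Omega<0$, then (3.2) and (3.3) give

$$\mathcal E\gtrsim N^{-1}+\varepsilon+\min\{1,(Nh^4h_1^4)^{\iota/2}\}. \tag{5.12}$$

If $\Lambda\Omega\neq0$ and the bandwidths do not depend on $\theta$, the same bound holds for $\sup_\theta\mathcal E$, as is seen by using (3.2) at two heights. Now

$$Nh^4h_1^4=n^{-8/d}N^{1+8/d}\varepsilon^{-4/(d+2)}.$$

Hence (5.12) implies that $\mathcal E\gtrsim n^{-e}$, where

$$e=\frac{8/d}{2/\iota+1+8/d+4/(d+2)}.$$

This is the second row. It is attained by the admissible choice $N=\varepsilon^{-1}=n^e$.

Now let $\Lambda>0$ and $\Omega>0$. By Step (v), the rule $h_1^*$ has error (3.6). For $d=1$, let $a\uparrow1$. For $d\ge2$, take

$$a=\frac{d+4}{d^2+6d+4}\quad(\iota=2),\qquad a=\frac{3d+10}{3d^2+14d+8}\quad(\iota=1).$$

At these values $B$ and $h^2N^{-1}$ both have the tabulated order, and $h^{d+2}$ is smaller.

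Conversely, assume (3.1) as well. If $\varepsilon N$ exceeds a sufficiently large constant, (5.12) holds, and the error is at least that of the second row. Otherwise $h_1\gtrsim h_0=hN^{1/(d+2)}$, and Theorem 1 gives

$$\mathcal E\gtrsim\min(1,B|_{h_1=h_0})+n^{-1}h^{2-d}.$$

For $d=1$ the last term exceeds $n^{-2}$. For $d\ge2$ the first term is nondecreasing in $h$ and the second is nonincreasing, so no $h$ improves on the order at which they are equal.

**STEP (vii): Proof of Theorem 4.** First let $h$ be nonrandom. At $\nu=0$, (5.2) gives $G\le\alpha-c\min(1,\eta^2)$, and evenness gives $|\partial_\nu G|\le C\min(1,|\eta|)$. Therefore

$$\mathcal C(f)\le CN^{-1}-c\min(1,\eta^2). \tag{5.13}$$

Let $\hat h$ be the random bandwidth and put $\hat N=n\hat h^d$. Suppose that $\mathcal E(\theta)=O(n^{-e})$ along a subsequence, where $e>4/(d+4)$. Write $P_0$ and $E_0$ for probability and expectation under $f_\theta$. By (3.2), the conditional coverage error at $f_\theta$ has a fixed sign and is of exact order $\hat N^{-1}$. Hence $E_0\hat N^{-1}=O(n^{-e})$, and so $P_0(\hat N\ge cn^e)\ge1/2$.

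Since $K$ is not constant, there is a smooth function $g$, compactly supported away from the origin, with $\int g=0$ and $\int Kg\ne0$. Choose $c_1>0$ such that $|\int K(y)g(sy)\,dy|\ge c$ for $1\le s\le1+c_1$. The admissible range of $h$ is covered by $O(\log n)$ intervals of the form $[r,(1+c_1)r]$. So for some $r$ with $nr^d\gtrsim n^e$, the event $H=\{r\le\hat h\le(1+c_1)r\}$ has $P_0(H)\gtrsim1/\log n$. Put

$$f(u)=f_\theta(u)+\tau g(u/r),\qquad\tau=c_2\min\{r^4,(nr^d)^{-1/2}\}.$$

For small $c_2$ and large $n$, this density lies in $\mathcal F_\theta$.

Let $\mathcal L$ be the likelihood ratio of $f$ to $f_\theta$ for the independent sample. For every real $q$,

$$E_0\mathcal L^q\le(1+C_q\tau^2r^d)^n=O(1).$$

Since $\hat N\ge1$, Hölder's inequality gives $E_f\hat N^{-1}\le n^{-e+o(1)}$. The Cauchy–Schwarz inequality gives $P_f(H)\ge P_0(H)^2/E_0\mathcal L^{-1}\gtrsim(\log n)^{-2}$. On $H$ we have $\eta^2\asymp\min(1,nr^{d+8})$. Averaging (5.13) over $\hat h$ now yields

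$$\mathcal C(f)\le n^{-e+o(1)}-c(\log n)^{-2}\min\{1,n^{e+8(e-1)/d}\}.$$

The inequality $e>4/(d+4)$ is equivalent to $e+8(e-1)/d>-e$. The last display therefore contradicts $\mathcal E(\theta)=O(n^{-e})$.

**STEP (viii): An Edgeworth lemma.** The method is that of [1] and [7]. We give a proof because we need uniformity, and a form that applies to the bootstrap distribution as well.

Fix $J\ge3$. Let $V_1,\dots,V_n$ be independent copies of a vector $V$ of fixed dimension, with $|V|\le C$, $E|V|^2\le Cp$ and

$$|Ee^{is\cdot V}|\le1-cp\min(|s|^2,1)\qquad\text{for }|s|\le n^{J+1}. \tag{5.14}$$

Put $W=\nu\sum(V_i-EV)$, and let $\mathsf k_l(s)=p^{-1}\operatorname{cum}_l(s\cdot V)$, a form of degree $l$. Let

$$T(w)=\mathbf a\cdot w+\Pi(w),\qquad \Pi=\sum_{j=1}^J\nu^jP_j,$$

where $c\le|\mathbf a|\le C$ and the $P_j$ are polynomials of bounded degree with bounded coefficients. Define $F$, with $F(-\infty)=0$, to be the function whose Fourier–Stieltjes transform is the expansion through $\nu^J$ of

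$$\Big[\exp\{it\,\Pi(-i\partial_s)\}\exp\Big\{\sum_{l\ge2}\nu^{l-2}\mathsf k_l(is)/l!\Big\}\Big]_{s=t\mathbf a}. \tag{5.15}$$

**LEMMA.** *If $N\ge n^\xi$, then $\sup_u|P\{T(W)\le u\}-F(u)|=O(\nu^J)$. The implied constant depends only on the constants above.*

*Proof.* Let $\chi$ be the characteristic function of $W$. Let $\hat\psi$ be the expansion through $\nu^J$ of the second exponential in (5.15), and let $\psi$ be its inverse transform. Write $\epsilon_n=\nu^{J+1}(\log n)^C$, where $C$ may vary; then $\epsilon_n=O(\nu^J)$.

The central absolute moments of $V$ of orders $l\ge2$ are $O(p)$. Taylor expansion of $\log\chi$ therefore gives $\chi-\hat\psi=O(\epsilon_n)$ for $|s|\le\log n$. By (5.14), $\mathsf k_2(s)\ge c|s|^2$, and $|\chi(s)|\le\exp\{-c\min(|s|^2,N)\}$ for $|s|\le n^{J+1}$.

Add to $W$ an independent normal vector with covariance $n^{-2J}I$, and call the sum $W'$. Its characteristic function and $\hat\psi$ both have negligible absolute integrals over $|s|>\log n$. By Fourier inversion, the density of $W'$ is $\psi+O(\epsilon_n)$ uniformly. By Bernstein's inequality, except with negligible probability, $|W'|\le\log n$ and $|T(W')-T(W)|\le Cn^{-J}\log n$. Since $F$ has a bounded derivative, it suffices to approximate $I(1,u)$, where

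$$I(x,u)=\int\mathbf 1\{\mathbf a\cdot w+x\Pi(w)\le u\}\,\psi(w)\,\varsigma(w/\log n)\,dw$$

and $\varsigma$ is a smooth, compactly supported cutoff equal to 1 on the unit ball.

On the support of the cutoff, $\Pi$ and its derivatives are $O\{\nu(\log n)^C\}$. So for $0\le x\le1$ we may use $\mathbf a\cdot w+x\Pi(w)$ as a smooth coordinate in the direction $\mathbf a$. This shows that

$$\partial_x^lI=(-\partial_u)^l\int\mathbf 1\{\mathbf a\cdot w+x\Pi\le u\}\,\Pi^l\psi\,\varsigma\,dw=O\{\nu^l(\log n)^C\}.$$

Expand $I$ about $x=0$ through order $J$, and then remove the cutoff at negligible cost. The $l$th term has transform $(it)^l\{\Pi(-i\partial_s)^l\hat\psi\}(t\mathbf a)/l!$. Discarding powers of $\nu$ above the $J$th gives $F$. ∎

Two properties can be read from (5.15). First, $F$ is a linear combination of $\Phi\{u/\mathsf k_2(\mathbf a)^{1/2}\}$ and its derivatives. The coefficients are polynomials in $\nu$, in the coefficients of the $P_j$, and in the normalized joint cumulants of $\mathbf a\cdot V$ and the coordinates on which $\Pi$ depends. Second, changing the sign of $\nu$ in the cumulant series, and replacing $\Pi(w)$ by $-\Pi(-w)$, turns $F(u)$ into $1-F(-u)$.

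**STEP (ix): Proof of the Proposition.** Choose $J$ with $\nu^J\le n^{-A}$, and put $q=2J+4$. Let $V=(\omega,Y,\dots,Y^q)$, where $\omega=\rho^{d/2}\ell(X/h_1)$, so that $Z=-\kappa\rho^{2+d/2}\omega$. For undersmoothing, omit $\omega$. Then $|V|\le C$ and $E|V|^2\le Cp$.

*Condition (5.14).* Put $\Gamma(x)=1-\cos x$, and note that $\Gamma(x+y)\ge\frac12\Gamma(x)-\Gamma(y)$. If $\mu$ is a nonzero, finite, absolutely continuous measure on a bounded interval, then

$$\int\Gamma\Big(\sum_{j=1}^qs_jv^j\Big)\mu(dv)\ge c\min(|s|^2,1). \tag{5.16}$$

Indeed, the integral is continuous, is positive for $s\ne0$, and has a positive definite Hessian at zero. As $|s|\to\infty$ it tends to the mass of $\mu$, by van der Corput's lemma and approximation of the density of $\mu$ by step functions.

Choose bounded sets $U_0$ and $U_1$ of positive measure, bounded away from the origin, on which $\nabla\ell\ne0$ and $\nabla K\ne0$, respectively. By the coarea formula, $\ell$ and $K$ map Lebesgue measure on these sets to absolutely continuous measures.

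For an independent copy $X'$ of $X$, with corresponding vector $V'$,

$$1-|Ee^{is\cdot V}|^2=E\,\Gamma\{s\cdot(V-V')\}.$$

Restrict the expectation to $|X'|>\delta/2$. This event has probability bounded away from zero, and on it $V'$ is negligible. Let $s_0$ be the coefficient of $\omega$ in $s\cdot V$. There are two cases.

If $|s_0|\ge\frac12\min(|s|,1)$, restrict further to $X\in h_1U_0$, where $Y$ is negligible. Then (5.16), with $q=1$, gives the lower bound $ch_1^d\min(s_0^2\rho^d,1)\gtrsim p\min(|s|^2,1)$.

Otherwise restrict to $X\in hU_1$. There $|s_0\omega|=o\{\min(|s|,1)\}$, and the remaining coordinates of $s$ have norm at least $|s|/2$. So (5.16) again gives the lower bound $cp\min(|s|^2,1)$.

In both cases the negligible quantities contribute $O(|s|^2n^{-A'})$ for every $A'$, which is of smaller order when $|s|\le n^{J+1}$. This proves (5.14).

The argument of the second case also proves (5.14) for $(Y,Y^2)$ under the empirical distribution, except with negligible probability. The proportion of observations with $|X_i|>\delta/2$ is bounded below, by Chernoff's bound. The variables

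$$\mathbf 1\{X_i\in hU_1\}\,\Gamma(s_1Y_i+s_2Y_i^2)/\min(|s|^2,1)$$

are bounded and nonnegative, with mean at least $cp$. Their average exceeds $cp/2$ except with probability $e^{-c'N}$. They are Lipschitz in the polar coordinates of $s$, with constant $O(n^{J+1})$, so a grid of polynomial size makes the bound uniform in $s$.

*The bootstrap quantile.* Let $W_j$ be the coordinate of $W$ corresponding to $Y^j$. Put $\hat m_j=N^{-1}\sum Y_i^j=m_j+\nu W_j$ and $\hat k_2=\hat m_2-p\hat m_1^2=N\hat\sigma^2$. Except with negligible probability, $|W|\le\log n$, so that the $\hat m_j$ are bounded and $\hat k_2=\theta\lambda_2+o(1)$. With $W_1^*,W_2^*$ the centred resampled sums,

$$S^*=W_1^*\{\hat k_2+\nu(W_2^*-2p\hat m_1W_1^*)-p\nu^2W_1^{*2}\}^{-1/2}.$$

Expand in $\nu$ on the event $|W^*|\le\log n$, apply the Lemma conditionally on the data, and invert the resulting series. Except with negligible probability,

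$$\hat u_{\Phi(z)}=Q(\nu,z;p,\hat m_1,\dots,\hat m_q)+O(\nu^J).$$

Here $Q$ is smooth and $Q(0,z)=z$. Since $S^*$ is odd in $(\nu,W^*)$, the symmetry noted in Step (viii) gives $Q(-\nu,-z)=-Q(\nu,z)$.

*The coverage probability.* Choose $\mathbf a$ so that $\mathbf a\cdot V=Y+Z$. Up to a shift of order $\nu^J$, the event in the Proposition is

$$\mathbf a\cdot W-\{\hat k_2^{1/2}Q-zk_2^{1/2}\}\le zk_2^{1/2}-(\eta-v).$$

Substitute $\hat m_j=m_j+\nu W_j$, expand the braces through $\nu^J$, and apply the Lemma. Put $\Psi(\nu,z,\eta)=F(zk_2^{1/2}-\eta)$. The braces do not involve $\omega$, so $\Psi$ depends smoothly on the stated arguments and on no others. The left-hand side of the last display is odd in $(\nu,W,z)$, and $\mathsf k_2(\mathbf a)=k_2+D$. These facts give (5.2).

When $\mathbf c=0$, the series is the classical formal expansion for a percentile-*t* bound for the mean of $Y$. The coefficients in (5.3) are those of [6] and [8], and we recall their derivation. Let $S=W_1\hat k_2^{-1/2}$ and $\gamma=k_3k_2^{-3/2}$. The true quantile of $S$ is $u=z-\frac16\nu\gamma(2z^2+1)+\cdots$, and to leading order its bootstrap estimate differs from it by $-\frac16\nu(\hat\gamma-\gamma)(2z^2+1)$. The regression of $\hat\gamma-\gamma$ on $S$ is, to leading order, $-\nu\Lambda_*S$. This gives the first formula in (5.3).

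For the second, $-\partial_\eta\Psi$ is the product of the density of $S$ at $u$ and $E(\hat k_2^{-1/2}\mid S=u)$. Through order $\nu$, these are $\phi(z)(1+\frac23\nu\gamma z)$ and $k_2^{-1/2}(1-\frac12\nu\gamma z)$, respectively. The coefficient of $\nu$ in their product is $\frac16k_3k_2^{-2}z\phi(z)$, as required. ∎

## References

[1] Bhattacharya, R. N. and Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion. *Ann. Statist.* **6** 434–451.

[2] Calonico, S., Cattaneo, M. D. and Farrell, M. H. (2018). On the effect of bias estimation on coverage accuracy in nonparametric inference. *J. Amer. Statist. Assoc.* **113** 767–779.

[3] Calonico, S., Cattaneo, M. D. and Farrell, M. H. (2022). Coverage error optimal confidence intervals for local polynomial regression. *Bernoulli* **28** 2998–3022.

[4] Chen, S. X. (1996). Empirical likelihood confidence intervals for nonparametric density estimation. *Biometrika* **83** 329–341.

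[5] Fradelizi, M., Madiman, M. and Wang, L. (2016). Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII* 45–60. Birkhäuser.

[6] Hall, P. (1988). Theoretical comparison of bootstrap confidence intervals. *Ann. Statist.* **16** 927–953.

[7] Hall, P. (1991). Edgeworth expansions for nonparametric density estimators, with applications. *Statistics* **22** 215–232.

[8] Hall, P. (1992). Effect of bias estimation on coverage accuracy of bootstrap confidence intervals for a probability density. *Ann. Statist.* **20** 675–694.

[9] Hall, P. and Jing, B.-Y. (1995). Uniform coverage bounds for confidence intervals and Berry–Esseen theorems for Edgeworth expansion. *Ann. Statist.* **23** 363–375.

[10] Ho, Y. H. S. and Lee, S. M. S. (2008). Iterated bootstrap-*t* confidence intervals for density functions. *Scand. J. Statist.* **35** 295–308.

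[11] Loh, W.-Y. (1987). Calibrating confidence coefficients. *J. Amer. Statist. Assoc.* **82** 155–162.

[12] Neumann, M. H. (1997). Pointwise confidence intervals in nonparametric regression with heteroscedastic error structure. *Statistics* **29** 1–36.

[13] Polansky, A. M. and Schucany, W. R. (1997). Kernel smoothing to improve bootstrap confidence intervals. *J. Roy. Statist. Soc. Ser. B* **59** 821–838.
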